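\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{Switching the statistics of stochastic networks without feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider nonlinear networks with globally Lipschitz drift, decaying nodes and nondegenerate additive noise of arbitrary intensity. We ask what must be measured to impose on such a network the statistics of one of its own stochastic solutions, and show that no measurement is needed during control. It suffices to pin a feedback vertex set to an independently recorded trajectory of these nodes and to release it at a random time. The law of the whole subsequent trajectory then approximates the target in total variation, with an error that decays as a power of the protocol's duration. The protocol does not use the model equations, and the noise intensity enters the bound only through a logarithmic transient. We also determine the worst-case time $T$ in which the best sensorless pinning protocol reaches a small error $\varepsilon$ with $n$ unpinned variables. For isotropic noise, a large ratio $L/\lambda$ of Lipschitz constant to contraction rate, and apart from the transient, $\log(LT)$ equals $(L/\lambda)(n+\log\frac1\varepsilon)$ up to absolute factors. Finally, measuring only the pinned nodes gives exponential convergence at a noise-independent rate, provided the predictive distributions of these nodes are known.
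\end{abstract}

\maketitle

\section{Introduction}

The state of a noisy network, such as a neuronal circuit or a gene regulatory system, is a statistical object. It comprises mean activities, correlations between nodes, and the probabilities of transitions between patterns of activity. To switch such a network is to change a probability law.

For networks without noise there is a complete structural theory. Fiedler, Mochizuki, Kurosawa and Saito \cite{Fiedler,Mochizuki} showed that a dissipative network with decaying nodes converges to any one of its solutions when a feedback vertex set (FVS) is pinned to that solution. They also showed that no other kind of node set has this property for all nonlinearities. The method needs only the graph and a recording of the FVS, with no model equations and no sensors. This explains its appeal for networks whose kinetics are unknown \cite{Zanudo}.

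Noise appears to remove these advantages. A prerecorded signal is independent of the noise that acts on the free nodes, so pinning destroys the correlations that one wants to impose. Bielievtsov, Ladenbauer and Obermayer \cite{BLO} identified this obstruction and proposed a feedback controller on the FVS that restores the covariances. Their analysis concerns a weak-noise closure for the first two moments and gives no guarantee for long times. Their controller observes all free nodes and in general uses the model equations. Other methods for shaping statistics, such as covariance steering \cite{CGP} and the optimization of switching rates \cite{Wells}, also rely on a model.

Here we ask whether models and sensors are really necessary, and what is lost without them. We work with the exact stochastic dynamics, assuming a globally Lipschitz drift, decaying nodes and nondegenerate additive noise (Secs.~\ref{sec:model} and \ref{sec:nodes}). The answer has three parts.

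First, the full law can be imposed without model or sensors, by replaying a recording on the FVS and releasing these nodes at a \emph{random} time (Theorem~\ref{thm:main}). Replay brings the network to within one noise amplitude of the recorded realization. The remaining mismatch is as large as the fluctuations themselves, and the network need not forget it. However, it has the same effect as a short atypical stretch of noise, and such a stretch is hard to detect when its position in time is unknown. For linear networks the same protocol controls means and covariances with a bound that has no explicit dependence on the network size (Proposition~\ref{prop:linear}).

Second, this simple protocol is optimal in the worst case. For isotropic noise, strong coupling and small errors, no sensorless pinning protocol improves the logarithm of the switching time by more than an absolute factor, even if it knows the model (Theorem~\ref{thm:sharp}).

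Third, sensors on the FVS alone improve the convergence from polynomial to exponential, if the predictive distributions of the FVS are known (Theorem~\ref{thm:feedback}). If the pinned set misses a cycle, in contrast, there are networks for which every controller needs a time exponential in the inverse noise variance (Proposition~\ref{prop:nec}).

Several ingredients come from other fields. That ignorance of its timing helps to hide a signal is known in covert communication, where it is proved by averaging likelihood ratios over independent time slots \cite{Bash}. We replace independence by a martingale structure, obtained through coupling by change of measure \cite{ATW}. The feedback result uses stepwise maximal coupling \cite{BFG} and the pair-exchange method of filter stability \cite{KV,DFMP}. Sections~\ref{sec:hopfield} and \ref{sec:hard} contain two examples, and Sec.~\ref{sec:discussion} discusses limitations. The proofs are given in the appendices.

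\section{Stochastic network model and target statistics}\label{sec:model}

Consider $N$ nodes with states $x_i\in\R^{m_i}$ and joint state $x\in\R^d$, governed by
\begin{equation}\label{eq:sde}
dx=f(t,x)\,dt+M\,dW .
\end{equation}
Here $W$ is a standard $d$-dimensional Wiener process and $M$ is a constant $d\times d$ matrix. The component $f_i$ may depend only on $t$, on $x_i$, and on the nodes that have an edge to $i$ in a directed graph $\Gamma$.

\begin{assumption}\label{asm:lip}
The drift is measurable, $f(t,0)$ is locally bounded, and $|f(t,x)-f(t,x')|\le L|x-x'|$. For some $\sigma>0$ and $\kappa\ge1$,
\[
\sigma^2I\le MM^T\le\kappa\sigma^2I .
\]
\end{assumption}

The noise intensity $\sigma$ is arbitrary, and $\kappa$ measures the anisotropy of the noise. The next assumption is a uniform version of the decay condition of Refs.~\cite{Fiedler,BLO}. As in those works, a node that violates it is given a self-loop.

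\begin{assumption}\label{asm:decay}
There is $a>0$ such that, for each node $i$ without a self-loop,
\[
(x_i-x_i')\cdot\big(f_i(t,x)-f_i(t,x')\big)\le-a|x_i-x_i'|^2
\]
whenever $x$ and $x'$ differ only in node $i$.
\end{assumption}

A \emph{target} is a solution $X$ of Eq.~\eqref{eq:sde} with any initial law. It is driven by its own Wiener process $W^*$ and is independent of $x(0)$ and $W$. It may be stationary, metastable, oscillatory or transient. Initial states are assumed to have finite mean. We measure the error of a controlled network $x$ by
\begin{equation}
\err(t):=\big\|\Law\big(x|_{[t,\infty)}\big)-\Law\big(X|_{[t,\infty)}\big)\big\| ,
\end{equation}
where $\|P-Q\|=\sup_A|P(A)-Q(A)|$ is the total variation distance.

This error controls all statistics of the trajectory after time $t$, including lagged correlations and escape probabilities. For any functional $\phi$ of that part of the trajectory, maximal coupling and the Cauchy--Schwarz inequality give
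\[
|\E\phi(x)-\E\phi(X)|\le\err(t)^{1/2}\Big[\big(\E\phi(x)^2\big)^{1/2}+\big(\E\phi(X)^2\big)^{1/2}\Big].
\]
In particular, means and covariances converge with $\err$ if the fourth moments stay bounded.

Let $K$ be the set of controlled nodes, $J$ its complement, and $n\ge1$ the dimension of $x_J$.

\begin{definition}
A \emph{sensorless protocol} with deadline $t$ selects a finite union $A\subset[0,t]$ of closed intervals or points, and a signal $y$ on $A$. The choice may be random but is independent of $x(0)$ and $W$. On $A$ the controlled nodes are pinned, $x_K=y$. At all other times they obey Eq.~\eqref{eq:sde}, as the nodes in $J$ always do.
\end{definition}

\section{Choosing the nodes to be pinned}\label{sec:nodes}

The set $K$ is a \emph{feedback vertex set} if it meets every directed cycle of $\Gamma$, including self-loops. We use this property only through the following standard consequence.

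\begin{prop}\label{prop:contr}
Let Assumptions~\ref{asm:lip} and \ref{asm:decay} hold and let $K$ be an FVS. After each node variable is multiplied by a suitable positive constant,
\begin{equation}\label{eq:contr}
(x_J-x_J')\cdot\big(f_J(t,x)-f_J(t,x')\big)\le-\lambda|x_J-x_J'|^2
\qquad\text{whenever }x_K=x_K',
\end{equation}
with $\lambda=a/2$. The multipliers depend only on $\Gamma$, $K$, $a$ and $L$.
\end{prop}

Rescaling affects neither pinning nor total variation. From now on $\lambda$, $L$, $\sigma$ and $\kappa$ refer to any coordinates in which Eq.~\eqref{eq:contr} holds with $\lambda>0$. Then $\lambda\le L$. Multiplying $M$ by a scalar changes only $\sigma$.

A cycle that is left untouched can slow down any controller to the Arrhenius time scale.

\begin{prop}\label{prop:nec}
Suppose that $K$ is not an FVS of $\Gamma$. Then there are an autonomous drift on $\Gamma$ satisfying Assumptions~\ref{asm:lip} and \ref{asm:decay}, and initial points $x(0)$ and $X(0)$, with the following property. For $M=\sigma I$ and every control that acts only on $K$, with or without feedback,
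\[
\|\Law x(t)-\Law X(t)\|\ge1-2N(1+2t)\,e^{-1/(2\sigma^2)} .
\]
\end{prop}

\section{Designing the control protocols}\label{sec:control}

\subsection{Replay and random release}

Record the nodes $K$ in one realization of the target. Choose a duration $T$ and draw $\tau$ uniformly from $[T,2T]$, independently of everything else. The protocol is
\begin{equation}\label{eq:protocol}
x_K(t)=X_K(t)\quad\text{for }0\le t\le\tau,\qquad\text{no control for }t>\tau .
\end{equation}
The law of $x$ is taken over the recording, the release time, and the network's own initial state and noise.

\begin{thm}\label{thm:main}
Let Assumption~\ref{asm:lip} and Eq.~\eqref{eq:contr} hold, as they do for any FVS under Assumption~\ref{asm:decay}. Put $D=\E|x_J(0)-X_J(0)|$. For every target, every $\sigma>0$ and every $T\ge1/L$, protocol \eqref{eq:protocol} achieves
\begin{equation}\label{eq:main}
\err(3T)\le2e^{n/2}(LT)^{-\alpha}+\frac{\sqrt L\,D}{\sigma}\,e^{-\lambda T},
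\qquad\alpha=\frac{\lambda}{10\kappa L}.
\end{equation}
\end{thm}

The first term does not involve $\sigma$. The second describes the loss of the initial condition. For a fixed error and bounded $D$, the switching time is thus $O(\log(1/\sigma))$ as $\sigma\to0$. No stability of the target is required, and the bound holds equally for strong noise. Together with Proposition~\ref{prop:nec}, this shows that the feedback vertex sets are exactly the sets that permit fast switching for all admissible drifts, whether or not sensors are available.

\begin{remark}\label{rem:imperfect}
The recording need not be exact. Suppose that the replayed signal satisfies $|y(t)-X_K(t)|\le\delta\sigma$, and that it is computed causally from $X_K$ and from independent measurement noise. Then Eq.~\eqref{eq:main} holds with $\alpha/2$ in place of $\alpha$ and with its first term multiplied by $\exp(L^2\delta^2/\lambda)$. A recording of fixed finite resolution therefore still gives $\err(3T)\to0$.
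\end{remark}

Means and covariances are much easier to control when the dynamics are linear. This case includes the linear noise approximation along any noise-free trajectory, stable or not. Let $\mu,C$ and $\mu^*,C^*$ be the mean and covariance matrix of $x(t)$ and of $X(t)$.

\begin{prop}\label{prop:linear}
In the setting of Theorem~\ref{thm:main}, let $f(t,x)$ be affine in $x$ and let the initial states have finite second moments. Put
\[
\rho^2=\frac1T\Big(\frac\kappa\lambda+\frac{e^{-2\lambda T}}{\sigma^2}\,\E|x_J(0)-X_J(0)|^2\Big).
\]
For all $t\ge2T$ and all $e\in\R^d$,
\[
|e\cdot(\mu-\mu^*)|\le\rho\sqrt{e^TC^*e},\qquad
\big|\sqrt{e^TCe}-\sqrt{e^TC^*e}\big|\le\rho\sqrt{e^TC^*e}.
\]
\end{prop}

These errors are relative to the fluctuations of the target. After the transient, $\rho^2\approx\kappa/(\lambda T)$ involves neither $n$ nor $L$.

\subsection{Holding a metastable state}

A released network eventually leaves a metastable state, just as the target does. Repeating the protocol prevents this. Call a law $\nu$ \emph{metastable with rate $r$} if the solution with $X(0)\sim\nu$ satisfies $\|\Law X(t)-\nu\|\le rt$ for all $t$. A quasistationary distribution with escape rate $r$ is an example, since then $\Law X(t)\ge e^{-rt}\nu$.

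Fix a period $P\ge3T$ and draw $U$ uniformly from $[0,P]$. Start protocol \eqref{eq:protocol} at the times $0,\,U+P,\,U+2P,\dots$, each time with a new release time and a new recording started from $\nu$.

\begin{prop}\label{prop:hold}
In the setting of Theorem~\ref{thm:main}, let $f$ be autonomous with $x\cdot f(x)\le A_0-A_1|x|^2$ for some $A_0,A_1>0$. Let $\nu$ be metastable with rate $r$, and let $\lambda T\ge1$. Then
\[
\sup_{t\ge3T}\|\Law x(t)-\nu\|\le\varepsilon_T+\frac{3T}{P}+2rP .
\]
Here $\varepsilon_T$ is the right-hand side of Eq.~\eqref{eq:main} with $D$ replaced by a constant $\bar D$ that does not depend on $T$ or $P$. This constant stays bounded as $\sigma\to0$ if the first absolute moments of $\nu$ and $x(0)$ do.
\end{prop}

If $\varepsilon_T\le\varepsilon\le1/3$ and $r\le\varepsilon^2/T$, the choice $P=T/\varepsilon$ keeps the error below $6\varepsilon$ forever. For fixed $\varepsilon$, the condition on $r$ holds at weak noise whenever $r$ is exponentially small in $\sigma^{-2}$.

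\subsection{Measuring the pinned nodes}

We now allow the controller to read the nodes $K$, and no others. Define $h_0$ by $e^{Lh_0}=1+\lambda/(2L)$ and put $t_k=kh_0$. The network runs freely between these times. At $t_0$ the controller sets $x_K$ to a sample $Y_0$ of $X_K(0)$. At each later time $t_k$ it reads the current value $Z_k$ of $x_K$ and replaces it by a value $Y_k$, chosen as follows.

Let $\F_k=\sigma(Y_0,Z_1,Y_1,\dots,Z_k,Y_k)$ be the controller's history. Let $q_k$ be the conditional density of $Z_k$ given $\F_{k-1}$. Let $q_k^*$ be the conditional density of $X_K(t_k)$ given $X_K(t_j)=Y_j$ for all $j<k$. Then
\begin{equation}\label{eq:feedback}
Y_k=Z_k\quad\text{with probability }\min\{1,\,q_k^*(Z_k)/q_k(Z_k)\}.
\end{equation}
Otherwise a \emph{reset} occurs, and $Y_k$ is drawn from the density proportional to $(q_k^*-q_k)_+$. The definition is not circular, because $q_k$ depends only on the earlier steps. Both densities are statistics of the nodes $K$ alone: $q_k^*$ describes the recordings, and $q_k$ describes the controller's own readings in repeated trials. We assume that both are known exactly.

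\begin{thm}\label{thm:feedback}
Let Assumption~\ref{asm:lip} and Eq.~\eqref{eq:contr} hold. There are constants $C,c>0$, depending only on $\lambda,L,\kappa$ and $d$, such that for every target, every $\sigma>0$ and every $k$, controller \eqref{eq:feedback} achieves
\[
\err(t_k)+\Prob(\text{a reset occurs after }t_k)\le
C\Big(1+\frac{\E|x_J(0)|+\E|X_J(0)|}{\sigma}\Big)e^{-ck}.
\]
\end{thm}

The controller thus imposes the law of the unobserved nodes as well, and it almost surely intervenes only finitely often.

\section{Example 1: Hopfield network}\label{sec:hopfield}

The network $dx=(-x+G\tanh x+\mu_{\rm ext})\,dt+\sigma\,dW$ satisfies Assumption~\ref{asm:lip} with $L=1+\|G\|_2$ and $\kappa=1$. Node $i$ decays if $G_{ii}<1$. All results of Sec.~\ref{sec:control} therefore apply to any FVS.

Take the eight-node matrix $G$ of Ref.~\cite{BLO}, with $K=\{1,4,7\}$ and $J=\{2,3,5,6,8\}$. Its absolute row and column sums are below $1.8$, so we may take $L=3$. Let $B$ be the symmetric matrix on $J$ with $B_{ii}=1-G_{ii}$ and $B_{ij}=-(|G_{ij}|+|G_{ji}|)/2$ for $i\ne j$. Since $G_{ii}\ge0$ and $0\le\tanh'\le1$, the smallest eigenvalue of $B$ is an admissible $\lambda$. The positive vector $p=(0.5,\,1,\,0.6,\,0.25,\,0.22)^T$ satisfies $Bp>0.1\,p$ componentwise. By the Perron--Frobenius theorem, Eq.~\eqref{eq:contr} holds with $\lambda=0.1$ in the original coordinates.

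Replay on three nodes therefore imposes the full law of any target as $T\to\infty$, for every $\sigma$. This includes $\sigma=0.1$, where the moment equations of Ref.~\cite{BLO} became unstable and no control signal could be computed. The guaranteed exponent $\alpha=1/300$ is too small to suggest a practical duration. For the network linearized along any noise-free trajectory, Proposition~\ref{prop:linear} gives a relative error of about $\sqrt{10/T}$ after the transient.

\section{Example 2: a network that is hard to switch}\label{sec:hard}

The small exponent and the factor $e^{n/2}$ in Eq.~\eqref{eq:main} reflect a real obstruction. Consider two nodes $u,v\in\R^n$ with
\begin{equation}\label{eq:hard}
dv=-v\,dt+\sigma\,dW_v,\qquad du=\big[-v+b\,g(v-u)\big]dt+\sigma\,dW_u ,
\end{equation}
where $b\ge1$, $g(w)=\varphi(|w|)\,w/|w|$, and
\[
\varphi(r)=r\ \text{ on }[0,1],\qquad\varphi(r)=2-r\ \text{ on }[1,3],\qquad\varphi(r)=r-4\ \text{ on }[3,\infty).
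\]
The graph has an edge $v\to u$ and a self-loop at $u$, so $K=\{u\}$ is the minimal FVS. The map $g$ is $1$-Lipschitz, and we may take $\lambda=1$, $\kappa=1$ and $L=3b$. The difference $w=v-u$ obeys
\begin{equation}\label{eq:w}
dw=-b\,g(w)\,dt+\sigma\,(dW_v-dW_u).
\end{equation}
It has a synchronized state $w=0$ and a competing attracting shell $|w|=4$. The free network tracks the fluctuations of $v$ closely. A sensorless protocol cannot do so, and therefore sometimes releases the network into the wrong basin.

Fix $n$, $\lambda$ and $L$. Consider all networks that satisfy Assumption~\ref{asm:lip} with $\kappa=1$ and have an FVS satisfying Eq.~\eqref{eq:contr}. Allow every $\sigma>0$, and all targets and initial laws with $D\le\sigma\sqrt{n/\lambda}$; this last restriction removes the transient. Let $T_\varepsilon$ be the infimum of the deadlines $t$ such that, in each of these cases, some sensorless protocol achieves $\|\Law x(t)-\Law X(t)\|\le\varepsilon$. The protocol may be tailored to the case.

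\begin{thm}\label{thm:sharp}
For $n\ge1$, $L/\lambda\ge10^4$ and $0<\varepsilon\le1/36$,
\[
10^{-4}\,\frac L\lambda\Big(n+\log\frac1\varepsilon\Big)\le\log(LT_\varepsilon)\le20\,\frac L\lambda\Big(n+\log\frac1\varepsilon\Big).
\]
The upper bound is achieved by replay and random release. The lower bound already holds for network \eqref{eq:hard}.
\end{thm}

We have not optimized the numerical constants. For fixed $n$, $\lambda$ and $L$, the worst-case sensorless switching time is a power of $1/\varepsilon$. On the same networks \eqref{eq:hard}, Theorem~\ref{thm:feedback} needs only a time $O(\log(1/\varepsilon))$.

A linear variant shows that the release time has to be random.

\begin{prop}\label{prop:fixed}
For every deterministic release time $\tau$ there are a time-dependent linear network with $n=\lambda=\kappa=1$ and $L=9$, a target, and an initial law with $D\le\sigma$, such that replay until $\tau$ gives $\|\Law x(t)-\Law X(t)\|>0.07$ for all $t\ge\tau$.
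\end{prop}

\section{Discussion and Conclusion}\label{sec:discussion}

Under our assumptions, the deterministic FVS method keeps its main advantages in the presence of noise: the graph and a recording suffice to impose the entire law. This is consistent with the obstruction found in Ref.~\cite{BLO}. Correlations are indeed wrong \emph{during} open-loop pinning. After release the network rebuilds them itself, and the random release time hides the trace of the intervention. The clamp-release scheme tested in Ref.~\cite{BLO} differs in both ingredients, since it uses a constant signal and a fixed release time.

Several limitations remain. The noise must be additive and nondegenerate, and the recording must come from a network with the same drift and noise matrix. The constants $\kappa$ and $L$ produced by Proposition~\ref{prop:contr} can be large when the acyclic part of the graph is deep. Holding a state without sensors requires its natural lifetime to be long compared with the switching time.

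Theorem~\ref{thm:sharp} is a worst-case statement about pinning. It does not cover additive open-loop forces, and Proposition~\ref{prop:linear} shows that particular networks and statistics can be far easier. It would be useful to know which nonlinear networks admit bounds polynomial in $n$. Finally, controller \eqref{eq:feedback} uses exact conditional densities given a growing history. We have not determined how many trials are needed to estimate them well enough.

\appendix

\section{Proofs for the sensorless protocols}

We begin with two auxiliary propositions.

\begin{prop}\label{prop:lyap}
Let $d\xi=b_t\,dt+S\,dB$ in $\R^n$, with $\xi(0)=0$ and $SS^T\le sI$. For $\lambda>0$ put $V=\exp(\lambda|\xi|^2/2s)$. Whenever $\xi\cdot b_t\le-\lambda|\xi|^2$, the It\^o drift of $V$ is at most $\lambda(e^{n/2}-V)$. Consequently:

(i) if this inequality always holds, then $\E V(t)\le e^{n/2}$;

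(ii) if it holds while $|\xi|<1$, then $\Prob(\sup_{t\le T}|\xi|\ge1)\le(1+\lambda Te^{n/2})\,e^{-\lambda/2s}$.
\end{prop}

\begin{proof}
With $z=\log V$, It\^o's formula bounds the drift by
\[
V\Big[-\frac{\lambda^2|\xi|^2}{s}+\frac{\lambda n}{2}+\frac{\lambda^2|\xi|^2}{2s}\Big]=\lambda e^z\Big(\frac n2-z\Big).
\]
The function $e^z(n/2+1-z)$ has maximum $e^{n/2}$, which gives the first claim. Part (i) follows by applying It\^o's formula to $e^{\lambda t}V$, localizing, and using Fatou's lemma. For (ii), stop when $|\xi|=1$ and apply Markov's inequality.
\end{proof}

The next proposition expresses a displacement of the state as a change of measure on a short time window, as in Ref.~\cite{ATW}.

\begin{prop}\label{prop:shift}
Let $X$ solve Eq.~\eqref{eq:sde}, driven by a Wiener process $W^*$ for a filtration $(\mathcal G_t)$. Let $\Delta$ be $\mathcal G_s$-measurable and let $1/(2L)\le h\le1/L$. There is a $\mathcal G_{s+h}$-measurable $G>0$ with
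\begin{equation}\label{eq:G}
\E[G\mid\mathcal G_s]=1,\qquad
\E[G^p\mid\mathcal G_s]\le\exp\big(2p(p-1)L|\Delta|^2/\sigma^2\big)\quad(p\ge1),
\end{equation}
such that the solution started at time $s$ from $X(s)+\Delta$ has, on $[s+h,\infty)$, the law of $X$ under $G\,d\Prob$.

Moreover, the laws on $[s+h,\infty)$ of two solutions started at time $s$ from points $z$ and $z'$ are at distance at most $\sqrt L\,|z-z'|/\sigma$.
\end{prop}

\begin{proof}
For $t\ge s$ put $\tilde X(t)=X(t)+(1-(t-s)/h)_+\Delta$. Define
\[
\beta_t=M^{-1}\big[f(t,\tilde X)-f(t,X)+\Delta/h\big]\quad\text{on }[s,s+h],
\]
and $\beta_t=0$ elsewhere. Then $d\tilde X=f(t,\tilde X)\,dt+M(dW^*-\beta\,dt)$, and
\[
\int|\beta|^2dt\le\frac{|\Delta|^2}{\sigma^2}\int_0^h\Big[L\Big(1-\frac th\Big)+\frac1h\Big]^2dt
=\frac{|\Delta|^2}{\sigma^2}\Big(\frac{hL^2}{3}+L+\frac1h\Big)\le\frac{4L|\Delta|^2}{\sigma^2}.
\]
This bound is $\mathcal G_s$-measurable, so Novikov's criterion applies, conditionally on $\mathcal G_s$, to every multiple of $\beta$. Let $G=\exp(\int\beta\cdot dW^*-\frac12\int|\beta|^2dt)$. Then $G^p$ is the stochastic exponential of $p\beta$ multiplied by $\exp(\frac12p(p-1)\int|\beta|^2dt)$, which proves Eq.~\eqref{eq:G}.

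The measure $G\,d\Prob$ agrees with $\Prob$ on $\mathcal G_s$. Under it, by Girsanov's theorem, $\tilde X$ solves Eq.~\eqref{eq:sde} from $X(s)+\Delta$. Since $\tilde X=X$ on $[s+h,\infty)$, uniqueness in law gives the first claim. For deterministic $\Delta=z'-z$, the relative entropy of $G\,d\Prob$ with respect to $\Prob$ is at most $2L|\Delta|^2/\sigma^2$. Pinsker's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:contr}]
Number the nodes of $J$ so that every edge inside $J$ runs from a smaller to a larger index. Multiply the $i$th of them by $\gamma^i$, where $\gamma=\min\{1,a/(NL)\}$. The decay inequality is unchanged, and for $j<i$ the Lipschitz constant of $f_i$ in $x_j$ is now at most $\gamma L$. With $\delta=x_J-x_J'$, the left-hand side of Eq.~\eqref{eq:contr} is at most
\[
-a|\delta|^2+\gamma L\sum_{j<i}|\delta_i||\delta_j|\le-(a-\gamma LN/2)|\delta|^2\le-\frac a2|\delta|^2 .\qedhere
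\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nec}]
Choose a cycle in $J$ and one scalar coordinate $\xi_i$ of each of its nodes. Give $\xi_i$ the drift $-\xi_i+3\tanh\xi_{i-1}$, with indices taken along the cycle. Give every other coordinate $\xi$ the drift $-\xi$. The assumptions hold, and no control on $K$ affects the cycle.

Start all $\xi_i$ at $2$ in the target and at $-2$ in the network. Since $3\tanh1>2$, as long as all $\xi_i$ of the target are at least $1$ we have $\xi_i\ge2+O_i$, where $dO_i=-O_i\,dt+\sigma\,dW_i^*$ and $O_i(0)=0$. They therefore stay above $1$ until some $|O_i|$ reaches $1$. By Proposition~\ref{prop:lyap}(ii), this happens before time $t$ with probability at most $N(1+2t)e^{-1/(2\sigma^2)}$. The symmetric statement holds for the network. Comparing the probabilities of $\{\xi_1(t)>0\}$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
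Let $(\mathcal G_t)$ be generated by $x(0)$, $X(0)$, $W$ and $W^*$. Let $z$ be the network under replay that is never released, so that $z_K=X_K$ and $z_J(0)=x_J(0)$. Let $z^\circ$ be the same process, with the same noise $W$, but with $z_J^\circ(0)=X_J(0)$. Given $\tau=s$, the controlled network is the solution started at time $s$ from $z(s)$. Put $m=\lceil LT\rceil$ and $h=T/m$. Then $1/(2L)\le h\le1/L$ and $\tau+h\le3T$.

\emph{Step 1: the initial condition.} By Eq.~\eqref{eq:contr}, $|z(s)-z^\circ(s)|\le e^{-\lambda s}|x_J(0)-X_J(0)|$. By the last part of Proposition~\ref{prop:shift}, replacing $z(\tau)$ by $z^\circ(\tau)$ changes the law on $[3T,\infty)$ by at most the second term of Eq.~\eqref{eq:main}. We make this replacement.

\emph{Step 2: the mismatch.} The process $\Delta_s=z^\circ(s)-X(s)$ starts at zero and has zero $K$-component. Its $J$-component has drift $f_J(s,z^\circ)-f_J(s,X)$ and noise covariance at most $2\kappa\sigma^2I$. Equation~\eqref{eq:contr} and Proposition~\ref{prop:lyap}(i) give, for all $s$,
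\begin{equation}\label{eq:mismatch}
\E\exp\Big(\frac{\lambda|\Delta_s|^2}{4\kappa\sigma^2}\Big)\le e^{n/2}.
\end{equation}

\emph{Step 3: averaging over the release time.} Write $\tau=s_0+jh$, where $s_0$ is uniform on $[T,T+h)$ and $j$ is independent and uniform on $\{0,\dots,m-1\}$. By convexity of total variation, it suffices to prove the bound for each fixed $s_0$.

Put $s_j=s_0+jh$. Let $G_j$ be given by Proposition~\ref{prop:shift} for the time $s_j$ and the displacement $\Delta_{s_j}$. All these variables are defined on one probability space and reweight the same process $X$. Hence the law of the network on $[3T,\infty)$ is the law of $X$ under
\[
\bar G\,d\Prob,\qquad\bar G=\frac1m\sum_{j=0}^{m-1}G_j ,
\]
and its distance from the target law is at most $\frac12\E|\bar G-1|$. The variable $G_j$ is $\mathcal G_{s_{j+1}}$-measurable and has conditional mean $1$ given $\mathcal G_{s_j}$. Thus the $G_j-1$ are martingale differences.

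Take $p=1/(1-\alpha)$. Since $\alpha\le1/10$, we have $1<p<2$ and
\[
2p(p-1)L=\frac{2\alpha L}{(1-\alpha)^2}\le\frac{\lambda}{4\kappa}.
\]
Equations~\eqref{eq:G} and \eqref{eq:mismatch} give $\E G_j^p\le e^{n/2}$, and so $\E|G_j-1|^p\le\E G_j^p+1\le2e^{n/2}$. The von Bahr--Esseen inequality \cite{vBE} states that martingale differences $\zeta_j$ satisfy $\E|\sum_j\zeta_j|^p\le2\sum_j\E|\zeta_j|^p$ for $1\le p\le2$. Therefore
\[
\tfrac12\E|\bar G-1|\le\tfrac12\big(4e^{n/2}m^{1-p}\big)^{1/p}\le2e^{n/2}m^{-\alpha}\le2e^{n/2}(LT)^{-\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:imperfect}]
Include the measurement noise in the filtration. By Eq.~\eqref{eq:contr}, the recording error changes $z_J^\circ$ by at most $L\delta\sigma/\lambda$. The new mismatch $\Delta'$ thus satisfies $|\Delta'|\le|\Delta|+2L\delta\sigma/\lambda$. With $\alpha/2$ in place of $\alpha$, the exponent in Eq.~\eqref{eq:G} is at most
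\[
\frac{\lambda|\Delta'|^2}{8\kappa\sigma^2}\le\frac{\lambda|\Delta|^2}{4\kappa\sigma^2}+\frac{L^2\delta^2}{\lambda}.
\]
The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Now let $\Delta_s=z(s)-X(s)$. Its $J$-component solves a linear equation whose propagator from $s'$ to $s$ has norm at most $e^{-\lambda(s-s')}$. Its noise has covariance at most $2\kappa\sigma^2I$ and is independent of $\Delta_0$. Hence $\E\Delta_s\Delta_s^T\le\sigma^2T\rho^2I$ for $s\ge T$.

Driving the network by $W^*$ after $\tau$ does not change its law. With this coupling, $x(t)-X(t)=\Psi(t,\tau)\Delta_\tau$, where $\Psi$ is the propagator of the full linear system. For $t\ge2T$,
\[
\E\big(e\cdot(x(t)-X(t))\big)^2\le\rho^2\sigma^2\int_T^{2T}|\Psi(t,s)^Te|^2ds\le\rho^2\,e^TC^*e ,
\]
because $C^*\ge\int_0^t\Psi(t,s)MM^T\Psi(t,s)^Tds$. Both claims follow from the Cauchy--Schwarz and triangle inequalities in $L^2$.
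\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hold}]
Condition on $U$. By It\^o's formula and dissipativity, a free solution satisfies $\E|x(t)|\le\E|x(s)|+D_0$ for $t\ge s$, where $D_0^2=(2A_0+d\kappa\sigma^2)/(2A_1)$. Let $D_k$, for $k\ge1$, be the value of $\E|x|$ at the start of the $k$th cycle, and let $D_\nu=\int|x|\,d\nu$.

It\^o's formula and Eq.~\eqref{eq:contr} give $\E|z^\circ(s)-X(s)|^2\le n\kappa\sigma^2/\lambda$. Together with Step 1 above, this yields
\[
D_{k+1}\le e^{-\lambda T}(D_k+D_\nu)+\sigma\sqrt{n\kappa/\lambda}+D_\nu+2D_0 .
\]
Since $e^{-\lambda T}\le1/2$, the numbers $D_k+D_\nu$ are bounded by a constant $\bar D$ with the stated properties.

Fix $t\ge3T$. The current cycle began at most $2P$ before $t$. If it began at least $3T$ before $t$, Theorem~\ref{thm:main} and metastability bound the conditional error by $\varepsilon_T+2rP$. The remaining values of $U$ have probability at most $3T/P$.
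\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By rescaling time we may assume $\lambda=1$. Put $\ell=n+\log(1/\varepsilon)$.

\emph{Upper bound.} Put $y=n/2+\log(4/\varepsilon)$ and choose $T$ with $\log(LT)=10Ly$. The first term of Eq.~\eqref{eq:main} equals $\varepsilon/2$. Since $T=e^{10Ly}/L\ge50Ly$, the second term is at most $\sqrt{Ln}\,e^{-50Ly}\le\varepsilon/2$. Finally, $\log(3LT)\le20L\ell$.

\emph{Lower bound.} Use network \eqref{eq:hard} with $b=L/3$ and $\sigma^2=192/\ell$. In both the network and the target, start $v$ from its stationary law $\mathcal N(0,\sigma^2I/2)$. Start the target with $u=v$ and the network with any deterministic $u$. Then $D\le\sigma\sqrt n$. Fix a deadline $t$ with $Lt\le\exp(10^{-4}L\ell)$, and put
\[
\eta=(1+bte^{n/2})\,e^{-b/(4\sigma^2)} .
\]
Since $b/(4\sigma^2)=L\ell/2304$ and $L\ge10^4$, we have $\eta\le2e^{n/2-3\ell}<\varepsilon$.

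Proposition~\ref{prop:lyap}(ii), applied to Eq.~\eqref{eq:w} with $s=2\sigma^2$, shows that the target leaves $\{|w|<1\}$ before time $t$ with probability at most $\eta$.

Next, consider a free solution started with $R=|w|\ge4$. While $R>3$,
\[
dR=\big[b(4-R)+(n-1)\sigma^2/R\big]dt+\sqrt2\,\sigma\,dB .
\]
The function $V=\exp\big(b(4-R)_+^2/(4\sigma^2)\big)$ is $C^1$, piecewise $C^2$ and nonincreasing in $R$. The one-dimensional calculation of Proposition~\ref{prop:lyap} therefore bounds its drift by $be^{1/2}$. Hence $R$ reaches $3$ within time $t$ with probability at most $\eta$.

Now take any sensorless protocol and condition on $(A,y)$. Let $s$ be the last pinning time, or $s=0$ if $A$ is empty. Then $u(s)$ is deterministic, whereas $v(s)\sim\mathcal N(0,\sigma^2I/2)$. Among all balls of a given radius, the centered one has the largest probability under this law \cite{Anderson}. Thus
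\[
\Prob(|w(s)|\ge4)\ge\Prob(|v(s)|\ge4)=\Prob(\chi_n^2\ge\ell/6)=:p_0 .
\]
Note that $\ell/6\le\max\{n/4,\frac12\log(1/\varepsilon)\}$. The Paley--Zygmund inequality gives $\Prob(\chi_n^2\ge n/4)\ge3/16\ge3\varepsilon$. The elementary bound $\Prob(\chi_1^2\ge z)\ge\frac12e^{-z}$ gives $\Prob(\chi_n^2\ge\frac12\log(1/\varepsilon))\ge\frac12\sqrt\varepsilon\ge3\varepsilon$. Hence $p_0\ge3\varepsilon$.

The network is free after time $s$. So the event $\{|w(t)|>2\}$ has probability at least $p_0-\eta$ for the network, for every $(A,y)$, and at most $\eta$ for the target. The error is at least $p_0-2\eta>\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
In Eq.~\eqref{eq:hard} take $n=1$ and $g(w)=w$, with $b=3$ until $\tau$ and $b=-1$ afterwards. Start the target from the stationary law for $b=3$, and start the network's $v$ from its stationary law.

In units of $\sigma^2$, the target at time $\tau$ has $\operatorname{Var}v=1/2$, $\operatorname{Var}w=1/3$ and $\operatorname{Cov}(v,w)=1/4$, so $\operatorname{Var}u=1/3$. Under replay $u$ and $v$ are independent, and the network has $\operatorname{Var}w=5/6$.

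After release, $e^{-s}w(\tau+s)$ is a centered Gaussian with variance $\operatorname{Var}w(\tau)+1-e^{-2s}$. The ratio of the two variances therefore never falls below $11/8$. For a standard Gaussian $Z$, the distance is at least $\Prob(\sqrt{8/11}<|Z|<1)>0.07$.
\end{proof}

\section{Proof of Theorem~\ref{thm:feedback}}

Dividing the state by $\sigma$ leaves $\lambda$, $L$ and $\kappa$ unchanged, so we assume $\sigma=1$. All constants below depend only on $\lambda,L,\kappa$ and $d$, unless a further dependence is indicated. We write states as $(y,\xi)$, with $y=x_K$ and $\xi=x_J$. Let $\Phi_k$ be the noise-free flow from $t_{k-1}$ to $t_k$. For a free step from $x$ to $x'$, call $\eta=x'-\Phi_k(x)$ its \emph{increment}.

\begin{prop}\label{prop:step}
(i) The map $\Phi_k$ is $\frac32$-Lipschitz. The $J$-component of $\Phi_k(y,\cdot)$ is $\theta$-Lipschitz, with $\theta=(1+e^{-\lambda h_0})/2<1$.

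(ii) The increment satisfies $|\eta|\le\frac32\sup_{t_{k-1}\le t\le t_k}|M(W(t)-W(t_{k-1}))|$.

(iii) The step has a transition density $p_k\le C_0$. For each $R$ there is $c_0(R)>0$ such that $p_k(x,x')\ge c_0(R)$ whenever $|x'-\Phi_k(x)|\le R$.
\end{prop}

\begin{proof}
Since $e^{Lh_0}\le3/2$, Gronwall's inequality gives (ii) and the first part of (i). Take two noise-free solutions that start with the same $y$ and at distance $r_0$. During the step their $K$-components differ by at most $(e^{Lh_0}-1)r_0=\lambda r_0/(2L)$. By Eq.~\eqref{eq:contr}, the distance $r$ between their $J$-components obeys $\dot r\le-\lambda r+\lambda r_0/2$. This proves (i).

For (iii), write $M(W(t)-W(t_{k-1}))=(t-t_{k-1})\,\omega/h_0+B(t)$. Here $\omega\sim\mathcal N(0,h_0MM^T)$, and $B$ is an independent Brownian bridge. For fixed $x$ and $B$, the endpoint of the step is $\omega+\psi(\omega)$, where $\psi$ has Lipschitz constant at most $e^{Lh_0}-1\le1/2$ by Gronwall's inequality. The endpoint map is thus a bi-Lipschitz bijection, with Jacobian determinant between $2^{-d}$ and $(3/2)^d$ almost everywhere. The change of variables formula gives the upper bound.

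With probability bounded below, $\sup|B|\le1$, and then $|\psi(0)-\Phi_k(x)|\le3/2$. In this case the preimage of $x'$ satisfies $|\omega|\le2R+3$, and the Gaussian density is bounded below on that ball. This gives the lower bound. We choose versions of $p_k$ for which both bounds hold everywhere.
\end{proof}

Fix a starting step $k$, points $y$ and $\zeta$, and two laws $\mu$ and $\nu$ on $\R^n$. Put $V=1+\int|\xi-\zeta|\,(\mu+\nu)(d\xi)$. Run the network freely from $\delta_y\otimes\mu$, and let $z_1,z_2,\dots$ be its successive $K$-components, with $z_0=y$. Let $\Lambda_m$ be the density of $(z_1,\dots,z_m)$, and let $\mu_m$ be the conditional law of the $J$-component at step $k+m$ given these readings. Define $\Lambda_m^*$ and $\nu_m$ in the same way from $\nu$.

The next estimate adapts the pair-exchange argument of Refs.~\cite{KV,DFMP}.

\begin{prop}\label{prop:merge}
For all $m\ge0$,
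\[
\int\min(\Lambda_m,\Lambda_m^*)\,\|\mu_m-\nu_m\|\,dz_1\cdots dz_m\le CVe^{-cm}.
\]
\end{prop}

\begin{proof}
We may assume $m\ge2$. Fix the readings $z$ and put $\mathsf p_j(\xi,\xi')=p_{k+j}((z_{j-1},\xi),(z_j,\xi'))$. Draw two hidden paths $(\xi_j)$ and $(\xi_j')$ independently from their conditional laws given $z$, starting from $\mu$ and $\nu$ respectively. Their joint law is proportional to $\mu(d\xi_0)\,\nu(d\xi_0')\prod_{j=1}^mw_j\,d\xi_j\,d\xi_j'$, where
\[
w_j=\mathsf p_j(\xi_{j-1},\xi_j)\,\mathsf p_j(\xi_{j-1}',\xi_j').
\]
Let $\tilde w_j$ be $w_j$ with $\xi_j$ and $\xi_j'$ exchanged, and put $s_j=\min(w_j,\tilde w_j)$. Then
\[
\prod_jw_j=\prod_j(w_j-s_j)+\sum_j\Big[\prod_{i<j}(w_i-s_i)\Big]s_j\prod_{i>j}w_i .
\]
The $j$th summand is invariant when $\xi_i$ and $\xi_i'$ are exchanged for all $i\ge j$. It therefore contributes equally to the laws of $\xi_m$ and $\xi_m'$. Hence
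\begin{equation}\label{eq:swap}
\|\mu_m-\nu_m\|\le\E\Big[\prod_j(1-s_j/w_j)\Bigm|z\Big].
\end{equation}

Call a path \emph{regular} if $|\xi_0-\zeta|\le\theta^{-m/2}$ and its increments satisfy $\sum_{j\le m}|\eta_j|\le Am$. By Proposition~\ref{prop:step}(ii), the increments are dominated by independent identically distributed variables with a finite exponential moment. For a sufficiently large constant $A$, the unconditional probability of an irregular path is thus at most $V\theta^{m/2}+e^{-m}$, under either initial law.

Suppose that both paths are regular, and put $r_j=|\xi_j-\xi_j'|$. They share the same readings, so Proposition~\ref{prop:step}(i) gives $r_j\le\theta r_{j-1}+|\eta_j|+|\eta_j'|$. Consequently $\sum_{m/2\le j\le m}r_j\le(2+2Am)/(1-\theta)$. The sum of $r_{j-1}+|\eta_j|+|\eta_j'|$ over the $\lfloor m/2\rfloor$ indices with $m/2+1\le j\le m$ is therefore at most $A'm$, for a constant $A'$.

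At least $m/8$ of these terms are at most $8A'$. For each such index, both transitions in $\tilde w_j$ have increments of size at most $12A'$. Thus $s_j/w_j\ge\epsilon_0:=c_0(12A')^2/C_0^2$. Equation~\eqref{eq:swap} now yields
\[
\|\mu_m-\nu_m\|\le(1-\epsilon_0)^{m/8}+\Prob_\mu(\text{irregular}\mid z)+\Prob_\nu(\text{irregular}\mid z).
\]
Integrate the first two terms against $\Lambda_m$ and the last against $\Lambda_m^*$.
\end{proof}

We return to the controlled network. Let $\pi_k$ be the conditional law of $x_J(t_k)$ given $\F_k$. Let $\pi_k^*$ be the conditional law of $X_J(t_k)$ given $X_K(t_j)=Y_j$ for all $j\le k$. Rule \eqref{eq:feedback} gives $Y_k$ the conditional density $q_k^*$ given $\F_{k-1}$. Hence $(Y_k)$ has the law of $(X_K(t_k))$, and
\begin{equation}\label{eq:mix}
\Law x(t_k)=\E[\delta_{Y_k}\otimes\pi_k],\qquad\Law X(t_k)=\E[\delta_{Y_k}\otimes\pi_k^*].
\end{equation}

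Put $\zeta_0=0$, let $\zeta_{k+1}$ be the $J$-component of $\Phi_{k+1}(Y_k,\zeta_k)$, and define
\[
V_k=1+\int|\xi-\zeta_k|\,(\pi_k+\pi_k^*)(d\xi).
\]
Given $\F_k$, the average of $\pi_{k+1}$ is the law of the $J$-component after one free step from $\delta_{Y_k}\otimes\pi_k$. The same holds for $\pi^*_{k+1}$ and $\pi_k^*$, because $Y_{k+1}$ has conditional density $q^*_{k+1}$. Proposition~\ref{prop:step}(i) and (ii) therefore give, for some $C_1\ge1$,
\begin{equation}\label{eq:drift}
\E[V_{k+1}\mid\F_k]\le\theta V_k+C_1 .
\end{equation}

\begin{prop}\label{prop:run}
Let $k+\Theta$ be the first step after $k$ at which a reset occurs. Then:

(i) $\E\big[\|\pi_{k+m}-\pi^*_{k+m}\|\,1_{\Theta>m}\mid\F_k\big]\le CV_ke^{-cm}$, and $\Prob(\Theta=m+1\mid\F_k)$ obeys the same bound.

(ii) For each $R$ there is $\delta(R)>0$ such that $\Prob(\Theta=\infty\mid\F_k)\ge\delta(R)$ whenever $V_k\le R$.
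\end{prop}

\begin{proof}
Use the notation of Proposition~\ref{prop:merge} with $(y,\zeta,\mu,\nu)=(Y_k,\zeta_k,\pi_k,\pi_k^*)$. Given its history and the current reading, the controller's decision is independent of $x_J$. So until the next reset, Bayes' rule gives $\pi_{k+j}=\mu_j$ and $\pi^*_{k+j}=\nu_j$. The two predictive densities, which we now index by $j$, are $q_j=\Lambda_j/\Lambda_{j-1}$ and $q_j^*=\Lambda_j^*/\Lambda_{j-1}^*$.

On $\{\Theta>m\}$ the readings have density $\prod_{j\le m}\min(q_j,q_j^*)\le\min(\Lambda_m,\Lambda_m^*)$. The probability of a reset at the next step is $\|q_{m+1}-q_{m+1}^*\|\le\|\mu_m-\nu_m\|$. Part (i) follows from Proposition~\ref{prop:merge}.

For (ii), let $Q$ and $Q^*$ be the laws of the infinite sequences of free readings. Both $\mu$ and $\nu$ give mass at least $1/2$ to the ball of radius $2R$ around $\zeta$. After one step, both laws of the full state thus have density at least $c_0(3R+1)/2$ on the unit ball around $\Phi_{k+1}(y,\zeta)$. By the Markov property, $Q$ and $Q^*$ dominate a common measure $Q_0$ of mass $\epsilon_1=\epsilon_1(R)>0$.

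The ratio $\varrho_m=\Lambda_m/\Lambda_m^*$ is a mean-one martingale under $Q^*$, and $1/\varrho_m$ is one under $Q$. Put $H=4/\epsilon_1$ and $E=\{1/H\le\varrho_m\le H\text{ for all }m\}$. Doob's maximal inequality gives $Q_0(E^c)\le2/H$, and so $Q(E)\ge\epsilon_1/2$.

On $E$ we have $q_m/q_m^*\le H^2$, and therefore $\log^+(q_m/q_m^*)\le H^2(1-q_m^*/q_m)_+$. Also $E\subset\{\varrho_{m-1}\le H\}$, and on the latter set $\Lambda_{m-1}\le H\min(\Lambda_{m-1},\Lambda_{m-1}^*)$. Integrating first over $z_m$, we find
\[
\E_Q\Big[1_E\sum_{m\ge1}\log^+\frac{q_m}{q_m^*}\Big]
\le H^3\sum_{m\ge0}\int\min(\Lambda_m,\Lambda_m^*)\,\|\mu_m-\nu_m\|\,dz\le C_2(R).
\]
By Jensen's inequality on $E$,
\[
\Prob(\Theta=\infty\mid\F_k)=\E_Q\exp\Big(-\sum_m\log^+\frac{q_m}{q_m^*}\Big)\ge\frac{\epsilon_1}{2}\,e^{-2C_2/\epsilon_1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Take $R=2C_1/(1-\theta)$, $\theta_1=(1+\theta)/2$ and $\delta=\delta(R)$. By Eq.~\eqref{eq:drift}, $\E[V_{k+1}\mid\F_k]\le\theta_1V_k$ when $V_k>R$. Let $\Theta'$ be the waiting time from step $k$ until $V\le R$. Optional stopping gives $\E[\theta_1^{-\Theta'}\mid\F_k]\le V_k$. With $\gamma_0=\frac12\log(1/\theta_1)$, Jensen's inequality then gives
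\begin{equation}\label{eq:return}
\E[e^{\gamma_0\Theta'}\mid\F_k]\le V_k^{1/2}.
\end{equation}

Let $S_0$ be the first step with $V\le R$. If a reset occurs after $S_i$, let $S_{i+1}$ be the first step with $V\le R$ at or after the first such reset. Otherwise put $S_{i+1}=\infty$. Condition on $\F_{S_i}$, with $S_i<\infty$. Equation~\eqref{eq:drift} bounds $\E V_{S_i+m}$ uniformly in $m$. For a small constant $\gamma_1\le\gamma_0$, Eq.~\eqref{eq:return}, the Cauchy--Schwarz inequality and Proposition~\ref{prop:run}(i) yield
\[
\E\big[e^{\gamma_1(S_{i+1}-S_i)}1_{S_{i+1}<\infty}\big]
\le\sum_{m\ge1}e^{\gamma_1m}\,(\E V_{S_i+m})^{1/2}\,\Prob(\Theta=m)^{1/2}\le C_3 .
\]
By Proposition~\ref{prop:run}(ii), $\Prob(S_{i+1}<\infty)\le1-\delta$. By H\"older's inequality, replacing $\gamma_1$ by $\gamma=\gamma_1/b$ changes the bound to $C_3^{1/b}(1-\delta)^{1-1/b}$. This is at most $1-\delta/2$ for a large constant $b$.

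Iterating gives $\E[e^{\gamma S_i}1_{S_i<\infty}]\le(1-\delta/2)^i\,\E V_0$. Thus there is almost surely a last finite $S_i$, which we call $S$. No reset occurs after step $S$, and
\[
\Prob(S>k)\le\frac2\delta\,e^{-\gamma k}\,\E V_0 .
\]

Put $j=\lfloor k/2\rfloor$. Equation~\eqref{eq:mix} and Proposition~\ref{prop:run}(i), applied from step $j$, give
\[
\|\Law x(t_k)-\Law X(t_k)\|\le\E\|\pi_k-\pi_k^*\|\le\Prob(S>j)+Ce^{-c(k-j)}\,\E V_j .
\]
By Eq.~\eqref{eq:drift}, $\E V_j\le C\,\E V_0$. If the controller were switched off after $t_k$, the Markov property would extend this bound to the path laws on $[t_k,\infty)$. Switching it off changes the path with probability at most $\Prob(S>k)$. Since $\E V_0=1+(\E|x_J(0)|+\E|X_J(0)|)/\sigma$ in the original units, the theorem follows.
\end{proof}

\end{document}
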